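# How many norms does hybrid $L_q$-norm screening need? Sharp bounds for binary covariates under independent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hybrid $L_q$-norm learning screens predictors of survival by pooling several $L_q$ distances between Kaplan–Meier curves, and the Fibonacci numbers have been suggested as exponents. We determine how much any choice of exponents can lose against the best single norm. The setting has balanced binary covariates, one active covariate, independent noise covariates and arbitrary independent censoring. Suppose that some norm ranks the active covariate first, by a polynomial margin, when $\log p=n^{1-t}$. A grid $Q$ is then guaranteed to do so when $\log p=n^{1-t'}$ with $\gamma(Q)t<t'<1$, for an explicit factor $\gamma(Q)$. No monotone combination of the statistics in $Q$ has a smaller worst-case factor. The Fibonacci grid has factor $4/3$, and no integer grid does better. The best fixed grid with $L$ points has factor $2^{1/L}$ and is geometric in $1+1/q$. If the grid may depend on the observed outcomes, the best factor is $1+\Theta(L^{-2})$.

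*Key words and phrases:* Kaplan–Meier estimator, $L_q$-norm learning, lower bound, survival data, variable screening.

## 1. Introduction

Genomic studies of survival often record far more predictors than patients, so most predictors must be discarded before a model is fitted. Sure independence screening (Fan and Lv, 2008) has been adapted to censored outcomes through hazard models (Zhao and Li, 2012), quantiles (He et al., 2013) and ranks (Song et al., 2014; Chen et al., 2026).

Building on the Kolmogorov filter of Mai and Zou (2015), Hong et al. (2020) scored a covariate by the $L_q$ distance between the Kaplan–Meier curves of its strata. Since the right $q$ is unknown, they took the union of the sets selected over a grid of exponents, and suggested the grid $1,2,3,5,\ldots,89$. Their theory bounds the probability of losing an active covariate, but it does not compare grids. They left the search for more efficient hybrids open.

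Combinations of norms are familiar in multivariate testing (Xu et al., 2016; Elder et al., 2022). The closest work is by Kock and Preinerstorfer (2023), who asked how many norms should be combined, and which ones. In a sequence model, they showed that larger finite exponents have strictly larger consistency sets, and that no fixed finite collection suffices. Without censoring, Kolmogorov and Cramér–von Mises statistics are classically compared through efficiency constants (Nikitin, 1995). For the Kaplan–Meier estimator, there are whole-line limit theorems and uniform rates (Gill, 1983; Chen and Lo, 1997), large deviation results (Dinwoodie, 1993), and an exponential bound in a weighted supremum norm (Bitouzé et al., 1999). To our knowledge, the loss incurred by a grid of norms under censoring has not been determined.

This paper finds that loss exactly, on the scale of the exponent of $\log p$, for balanced binary covariates with independent noise covariates and independent censoring. Two effects compete. A small $q$ dilutes a short-lived difference between curves. A large $q$ magnifies chance differences late in follow-up, and these are large for some of the many noise covariates. We construct models in which only a narrow range of exponents escapes both effects, and we prove that these models are the worst possible. The main tool is a two-sided bound on the largest noise statistic, valid for every $q$ and every pattern of censoring.

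## 2. The Screening Criteria

Let $T$ and $C$ be the survival and censoring times, and put $Y=\min(T,C)$ and $\delta=I(T\le C)$. We observe $n$ independent copies of $(Y,\delta,X_1,\ldots,X_p)$. The pairs $(Y_i,\delta_i)$ are called the *outcomes*. A *model* is a sequence of laws of $(T,C,X_1)$, one for each $n$.

**Condition 1.** *$T$ is continuous, and $C$ is independent of $(T,X_1)$. Each $X_j$ is uniform on $\{-1,+1\}$. The covariates $X_2,\ldots,X_p$ are independent of each other and of $(T,C,X_1)$.*

**Condition 2.** *$P(\delta=1\mid Y)\ge\pi$ almost surely, for a constant $\pi\in[0,1/2]$.*

Let $\mathcal P_\pi$ be the class of models satisfying both conditions. Condition 2 is empty when $\pi=0$, so $\mathcal P_0$ allows every censoring law.

Number the subjects so that $Y_1\ge\cdots\ge Y_n$, breaking ties at random. Thus subject $i$ leaves when $i$ subjects are at risk. The pooled Kaplan–Meier curve and its jumps are
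$$u_n=1,\qquad u_{i-1}=u_i(1-\delta_i/i),\qquad J_i=u_i-u_{i-1}.$$
For labels $\xi\in\{-,+\}^n$, let $R_i^\pm=\#\{l\le i:\xi_l=\pm\}$. The two stratum curves and their difference are
$$S_n^\pm=1,\qquad S_{i-1}^\pm=S_i^\pm\{1-\delta_iI(\xi_i=\pm)/R_i^\pm\},\qquad h_i=S_i^+-S_i^-.$$
Here $0/0=0$, so a curve stays constant after its last observation. Put
$$\Psi(q;\xi)=\Big(\sum_{i=1}^nJ_i|h_{i-1}|^q\Big)^{1/q},\qquad \Psi(\infty;\xi)=\max_i|h_i|.$$
The statistic $\widehat\Psi_j^{(q)}$ of Hong et al. (2020) is $\Psi(q;\xi)$ with $\xi$ the observed values of $X_j$.

Let $0<\alpha<1$, $p=\lceil\exp(n^\alpha)\rceil$ and $Q\subset[1,\infty]$.

- $Q$ **separates at $\alpha$** if there is $\eta>0$ such that, with probability tending to one, some $q\in Q$ satisfies $\widehat\Psi_1^{(q)}>n^\eta\max_{j\ge2}\widehat\Psi_j^{(q)}$.
- $Q$ **is swamped at $\alpha$** if, with probability tending to one, at least $p^{1-o(1)}$ indices $j$ satisfy $\widehat\Psi_j^{(q)}>\widehat\Psi_1^{(q)}$ for all $q\in Q$ simultaneously.

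If a finite grid separates, keeping the top covariate for each exponent retains $X_1$ in a set of size at most $|Q|$. Call a rule *monotone* if, whenever it keeps a covariate, it also keeps every covariate whose statistics are larger for all $q\in Q$. Unions, intersections and positively weighted sums are monotone, even with data-dependent thresholds. If $Q$ is swamped, a monotone rule can retain $X_1$ only by retaining $p^{1-o(1)}$ covariates.

## 3. Properties of the Noise Statistics

For $1\le k\le n$, define
$$B_k=\{i:3k/4<i\le k\},\qquad d_k=\sum_{i\in B_k}\delta_i,\qquad \mu_k=d_ku_k/k,\qquad x_k=u_k-u_0.$$
For an integer $1\le\ell\le n$, let
$$\rho_\ell(q)=\max\Big\{u_\ell x_\ell^{1/q},\ \max_{k:\,d_k\ge1}\mu_k^{1+1/q}\min\big(1,\sqrt{\ell/d_k}\big)\Big\},\tag{3.1}$$
with $0^0=0$. This quantity depends only on the outcomes. Its first term reflects the collapse of one curve near the end of follow-up. Each *block term* reflects an imbalance of labels among the failures in $B_k$.

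**Theorem 1.** *Assume Condition 1 and $\log^3n\le\log p\le n/\log n$. Put $\ell_-=\lfloor(\log p)/2000\rfloor$ and $\ell_+=\lceil100\log p\rceil$. There are absolute constants $c,K,n_0>0$ such that, for $n\ge n_0$ and given any outcomes, with probability at least $1-1/p$,*
$$c\,\rho_{\ell_-}(q)\le\max_{j\ge2}\widehat\Psi_j^{(q)}\le K(\log n)^2\rho_{\ell_+}(q)\qquad\text{for all }q\in[1,\infty].$$

## 4. Optimal Hybrid $L_q$-norm Learning

We identify an exponent $q$ with
$$y=y(q)=q/(q+1)\in[1/2,1].$$
Let $Q\subset[1,\infty]$ be nonempty and closed. For $y\notin y(Q)$, let $y_-$ and $y_+$ be the nearest points of $y(Q)$ below and above $y$. Set
$$\kappa(y)=\frac{y_-}{y-y_-}+\frac{2\pi}{y_+-y},$$
where a term is zero if its neighbor does not exist. With $I_\pi=[\max(1/2,2\pi),1]$, define
$$\gamma_\pi(Q)=1+\sup_{y\in I_\pi\setminus y(Q)}\frac1{\kappa(y)},\tag{4.1}$$
where $\sup\emptyset=0$ and $1/0=\infty$.

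**Theorem 2.** *Let $0<\alpha'<\alpha<1$.*

*(a) Suppose $1-\alpha'>\gamma_\pi(Q)(1-\alpha)$. In every model of $\mathcal P_\pi$ in which $[1,\infty]$ separates at $\alpha$, the set $Q$ separates at $\alpha'$.*

*(b) Suppose $1-\alpha'<\gamma_\pi(Q)(1-\alpha)$. There are a model in $\mathcal P_\pi$ and a fixed exponent $q_0$ such that $\{q_0\}$ separates at $\alpha$, while $Q$ is swamped at $\alpha'$.*

Thus (4.1) is the exact worst-case loss factor of $Q$. Part (a) allows the competing exponent to be chosen after seeing the data and the identity of the active covariate.

**Corollary 1.** *Let $Q=\{q_1<\cdots<q_L\}$ and put $q_{L+1}=\infty$.*

*(a) If $q_1>1$, then $\gamma_0(Q)=\infty$. If $q_1=1$, then*
$$\gamma_0(Q)=\max_{1\le l\le L}\frac{1+1/q_l}{1+1/q_{l+1}}\ \ge\ 2^{1/L}.$$
*Equality holds only for*
$$q_l=\big\{2^{1-(l-1)/L}-1\big\}^{-1},\qquad l=1,\ldots,L.\tag{4.2}$$

*(b) $\gamma_{1/2}(Q)=1+1/q_L$. If $\pi<1/2$, then $\gamma_\pi(Q)\ge1+|I_\pi|/\{4(L+1)\}$.*

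By (b), the Kolmogorov statistic alone has factor one when failures make up at least half of the exits at every time. For any $\pi<1/2$, no finite grid has factor one. The value $1/2$ is also where the integrability condition used for whole-line Kaplan–Meier limits (Gill, 1983) breaks down under proportional censoring.

One may hope to remove the loss by choosing the exponents after inspecting the censoring. This reduces the excess over one from order $1/L$ to order $1/L^2$, and no further.

**Theorem 3.** *Let $0<\alpha'<\alpha<1$ and $L\ge2$.*

*(a) Suppose $1-\alpha'>[1+1/\{4(L-1)^2\}](1-\alpha)$. There is a grid of at most $L$ exponents, computed from $\alpha$, $\alpha'$ and the outcomes, that separates at $\alpha'$ in every model of $\mathcal P_0$ in which $[1,\infty]$ separates at $\alpha$.*

*(b) Suppose $\pi<1/2$ and $1-\alpha'<\{1+|I_\pi|/(32L^2)\}(1-\alpha)$. Consider any rule that chooses at most $L$ exponents from the outcomes. There are a model in $\mathcal P_\pi$ and a fixed $q_0$ such that $\{q_0\}$ separates at $\alpha$, while along a subsequence of $n$ the swamping event at $\alpha'$ has probability at least $1/2-o(1)$ for the chosen grid.*

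**Table 1.** Worst-case loss factors over $\mathcal P_0$.

| Grid | Number of norms | Factor |
|---|---|---|
| Cramér–von Mises and Kolmogorov, $\{2,\infty\}$ | 2 | $\infty$ |
| $\{1\}$ | 1 | $2$ |
| Fibonacci, $\{1,2,3,5,\ldots,89\}$ | 10 | $4/3$ |
| All positive integers and $\infty$ | infinite | $4/3$ |
| (4.2), approximately $\{1,\,1.70,\,3.85\}$ | 3 | $2^{1/3}\approx1.260$ |
| (4.2) | 10 | $2^{1/10}\approx1.072$ |
| Theorem 3(a) | 2 | at most $1.25$ |
| Theorem 3(a) | 10 | at most $1.004$ |

## 5. Examples

Both lower bounds come from one family of models. Fix $\pi\in(0,1/2]$, a function $g:[0,\infty)\to[\pi,1]$ that is affine on each of finitely many intervals, and a line $\lambda(y)=a+by$ with $0<a<1$ and $b\ge0$.

Let $T$ be uniform on $(0,1)$. Put $g_n(z)=1$ for $z\ge1/2$ and $g_n(z)=g(\log_n(1/z))$ for $z<1/2$. Define $H$ by
$$\int_{H(s)}^1g_n(z)\,\frac{dz}z=-\log(1-s),\qquad 0\le s<1.$$
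Since $g_n\le1$, the ratio $H(s)/(1-s)$ is nonincreasing, and we take it as $P(C>s)$. Then $P(Y>s)=H(s)$ and $P(\delta=1\mid Y=s)=g_n(H(s))\ge\pi$. There is no censoring before time $1/2$.

The active covariate has an early, short-lived effect. With $w=n^{-a}$ and $n$ large, let
$$E(X_1\mid T)=n^{-b}\{I(T\le w)-I(w<T\le2w)\}.$$
This model belongs to $\mathcal P_\pi$, and the law of its outcomes does not depend on $\lambda$. Finally, put
$$U(z)=\int_0^zg,\qquad F_t(y)=\min_{0\le z\le t}\{U(z)+y(t-z)/2\}.$$

**Proposition 1.** *In this model, let $0<t<1$.*

*(a) If $\lambda(y_0)<F_t(y_0)$, the exponent corresponding to $y_0$ separates at $1-t$.*

*(b) If $Q$ is closed and $\lambda>F_t$ on $y(Q)$, then $Q$ is swamped at $1-t$.*

The choices of $g$ and $\lambda$ are given in Section S5. Two consequences illustrate the size of the loss.

**Example 1.** There is a model in which one exponent separates at $\log p=n^{0.24}$, while all integer exponents and $\infty$ together are swamped already at $\log p=n^{0.01}$. The three-point grid (4.2) separates in that model at $\log p=n^{0.04}$.

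**Example 2.** A polynomial loss occurs even when the law of $(T,C)$ does not depend on $n$. Take $g\equiv\pi=7/24$, which gives a censoring rate of $17/48$. For the grid of all integers and $\infty$, we have $\kappa(7/12)=13$. If $1<(1-\alpha')/(1-\alpha)<14/13$, a suitable $\lambda$ makes $q_0=7/5$ separate at $\alpha$ while this grid is swamped at $\alpha'$.

## 6. Conclusion

Under Condition 1, the worst case for the Fibonacci grid lies in its gap between $q=1$ and $q=2$. Adding large exponents does not help. The best fixed grid is geometric in $1+1/q$, and a grid fitted to the outcomes does better still.

The lower bounds apply to any larger class of models that contains the examples. They concern monotone combinations of these particular statistics, so they do not cover reweighted statistics or the min–max rescaled rule mentioned by Hong et al. (2020). The upper bounds use Condition 1 and the polynomial margin in the definition of separation. We have not treated sliced continuous covariates or covariate-dependent censoring.

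## Supplementary Material

Below, $c$ and $K$ are positive constants that may change between occurrences. They are absolute in Section S1 and may depend on $\pi$ later. The recursions in Section 2 give, for $1\le i\le k$,
$$u_i/i\ge u_k/k,\qquad S_i^\pm R_k^\pm\ge S_k^\pm R_i^\pm.\tag{S.1}$$
In particular, $\delta_iu_k/k\le J_i\le(4/3)\delta_iu_k/k$ for $i\in B_k$. So $B_k$ has Kaplan–Meier mass between $\mu_k$ and $4\mu_k/3$.

### S1. Proof of Theorem 1

Fix the outcomes and let $\xi$ be uniformly distributed. Let $\mathcal F_i=\sigma(R_n^+,\xi_n,\ldots,\xi_{i+1})$, which grows as $i$ decreases. Given $\mathcal F_i$, the labels $\xi_1,\ldots,\xi_i$ form a uniform arrangement with $R_i^+$ plus signs.

**Lemma 1.** *For $8\le m\le n$, there is an event $\mathcal E_m$ of probability at least $1-Kn^2e^{-m/32}$ on which*
$$R_i^\pm\ge3i/8\quad\text{and}\quad cu_i\le S_i^\pm\le Ku_i\qquad(i\ge m),$$
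*and $\Psi(q;\xi)\le K(\log n)^2\rho_m(q)$ for all $q$.*

*Proof.* Hoeffding's inequality gives $P(R_i^\pm<3i/8)\le e^{-i/32}$. The variables
$$Z_l^\pm=\delta_l\{I(\xi_l=\pm)/R_l^\pm-1/l\}\,I(R_l^\pm\ge3l/8)$$
are martingale differences, and $|Z_l^\pm|\le4\delta_l/k$ for $l\in B_k$. For $i\in B_k$, Azuma's inequality gives
$$P\Big(\Big|\sum_{l=i}^kZ_l^\pm\Big|>\sqrt{md_k}/k\Big)\le2e^{-m/32}.$$
Let $\mathcal E_m$ be the event that none of these deviations occurs for $i\ge m$, and work on it.

Put $e_k=\min(d_k,\sqrt{md_k})/k$. Since $|\log(1-z)+z|\le z^2$ for $0\le z\le1/2$, and $d_k/k^2\le e_k$,
$$\big|\log(S_{i-1}^\pm/u_{i-1})-\log(S_k^\pm/u_k)\big|\le Ke_k\qquad(i\in B_k,\ i>m).$$
Let $\mathcal K$ consist of the terms exceeding $m$ in the sequence $k_0=n$, $k_{s+1}=\lfloor3k_s/4\rfloor$. There are $O(\log n)$ of them, and their blocks cover all $i>m$. Moreover,
$$\sum_{k\in\mathcal K}e_k\le\sum_{k\in\mathcal K}\sqrt{m/k}\le K.$$
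This proves the bounds on $S_i^\pm$. It also gives
$$|h_{i-1}|\le Ku_k\sum_{k'\in\mathcal K,\ k'\ge k}e_{k'}\qquad(k\in\mathcal K,\ i\in B_k,\ i>m).$$

The indices $i\le m$ contribute at most $Ku_mx_m^{1/q}$ to the norm. By the triangle inequality, it remains to show that $\mu_k^{1/q}u_ke_{k'}\le\rho_m(q)$ for $k'\ge k$. The $k$th block term of $\rho_m(q)$ is $\mu_k^{1/q}u_ke_k$, where
$$u_ke_k=\min\{\mu_k,(m\mu_ku_k/k)^{1/2}\}.$$
We have $u_ke_{k'}\le u_{k'}e_{k'}$. If $\mu_k\le\mu_{k'}$, the block term for $k'$ gives the required bound. Otherwise (S.1) gives $u_{k'}e_{k'}\le u_ke_k$, and the block term for $k$ does. ∎

**Lemma 2.** *Let $n$ be large and $\log^2n\le\ell\le n/3$.*

*(a) Consider $r$ disjoint blocks $B_k$, each with $k\ge320r\ell$ and $d_k\ge1$. With probability at least $e^{-10r\ell}$, simultaneously for all $q$, $\Psi(q;\xi)$ is at least $c$ times each of their block terms in $\rho_\ell(q)$.*

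*(b) With probability at least $e^{-3\ell}$, $\Psi(q;\xi)\ge cu_\ell x_\ell^{1/q}$ for all $q$.*

*Proof.* (a) We use a change of measure. Take one block, and write $d=d_k$ and $\beta=\min(1,\sqrt{\ell/d})$. Condition on $\mathcal F_k$, and suppose that $R_k^\pm\ge3k/8$. Then $R_i^\pm\ge k/8$ throughout $B_k$. Let $\sigma=\max(S_k^+,S_k^-)$. By symmetry, assume $\sigma=S_k^-$.

Define $\widetilde P$ by lowering the conditional probability of $\xi_i=-$ from $R_i^-/i$ to $(1-\beta)R_i^-/i$ at each failure in $B_k$. The likelihood ratio of each altered step has conditional second moment
$$1+\beta^2R_i^-/R_i^+\le1+8\beta^2.$$
So the full likelihood ratio has second moment at most $e^{8\ell}$.

Under $\widetilde P$, step $l$ multiplies $S^-$ by a factor with conditional mean $1-(1-\beta)\delta_l/l$. It multiplies $S^+$ by a factor with conditional mean at most $1-\delta_l/l$. Hence, for $i\in B_k$,
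$$\widetilde E|h_{i-1}|\ge\sigma\Big[\prod_{l=i}^k\Big\{1-\frac{(1-\beta)\delta_l}l\Big\}-\prod_{l=i}^k\Big(1-\frac{\delta_l}l\Big)\Big]\ge\frac{\sigma\beta}{2k}\sum_{l=i}^k\delta_l,$$
because the second product is at least $(i-1)/k\ge1/2$.

The average $W=d^{-1}\sum_{i\in B_k}\delta_i|h_{i-1}|$ therefore satisfies $\widetilde EW\ge\sigma\beta d/(4k)$. Since $W\le\sigma$ and $\beta d\ge1$, the event $W\ge\sigma\beta d/(8k)$ has $\widetilde P$-probability at least $1/(8n)$. By the Cauchy–Schwarz inequality, its conditional $P$-probability is at least $e^{-8\ell}/(64n^2)\ge e^{-9\ell}$.

Let $G_k$ be the event that either $\min_\pm R_k^\pm<3k/8$ or $W\ge\sigma\beta d/(8k)$. It belongs to $\mathcal F_{\lfloor3k/4\rfloor}$, and $P(G_k\mid\mathcal F_k)\ge e^{-9\ell}$. So all $r$ such events occur together with probability at least $e^{-9r\ell}$. Intersecting with $\mathcal E_{320r\ell}$ leaves probability at least
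$$e^{-9r\ell}-Kn^2e^{-10r\ell}\ge e^{-10r\ell}.$$
On this intersection, each block has $W\ge c\beta\mu_k$. Jensen's inequality gives $\Psi(q;\xi)\ge\mu_k^{1/q}W$, which proves (a).

(b) We may assume $x_\ell>0$. By Lemma 1, the $\mathcal F_{3\ell}$-measurable event $\{R_{3\ell}^\pm\ge\ell,\ S_{3\ell}^\pm\ge cu_\ell\}$ has probability at least $1/2$. On this event, every pattern of $\xi_1,\ldots,\xi_\ell$ has conditional probability at least $2^{-3\ell}$. By (S.1), a stratum with at least $\ell/4$ members in the pattern has $S_\ell^\pm\ge cu_\ell$. It suffices to exhibit one suitable pattern.

Suppose first that $J_1<x_\ell/2$. Let $i_*$ be the largest failure index not exceeding $\ell$; then $i_*\ge2$. Label it $+$, and label the other $\ell-1$ subjects $-$. For $i\le i_*$, we have $S_{i-1}^+=0$ and $S_{i-1}^-=S_\ell^-u_{i-1}/u_{i_*-1}\ge cu_{i-1}$. Since $u_{i-1}\ge u_i/2$ for $i\ge2$,
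$$\sum_{i\le\ell}J_i|h_{i-1}|\ge c\sum_{i=2}^\ell(u_i^2-u_{i-1}^2)\ge cu_\ell(u_\ell-u_1)\ge cu_\ell x_\ell/2.$$
These indices have total mass $x_\ell$, so Jensen's inequality gives the claim.

Suppose instead that $J_1\ge x_\ell/2$. Then $\delta_1=1$, $x_\ell=u_\ell$ and $u_1\ge u_\ell/2$. As $u_1/u_\ell\le\exp(-\sum_{i=2}^\ell\delta_i/\ell)$, at most $1+\ell\log2$ of the subjects $1,\ldots,\ell$ fail. So at least $\ell/4$ are censored. Label the censored subjects $+$ and the failures $-$. Then $S_0^-=0$ and $S_0^+=S_\ell^+\ge cu_\ell$, whence $\Psi(q;\xi)\ge cu_\ell J_1^{1/q}$. ∎

The upper bound in Theorem 1 follows from Lemma 1 with $m=\ell_+$ and a union bound over $j$.

For the lower bound, put $\ell=\ell_-$. Lemma 2(a) with $r=1$ covers each block with $k\ge320\ell$. All remaining terms of (3.1) are at most $u_{320\ell}x_{320\ell}^{1/q}$, which Lemma 2(b) covers. This gives at most $n+1$ events, each of probability at least $e^{-960\ell}\ge p^{-1/2}$. Each occurs for some noise covariate, except with total probability at most $(n+1)\exp\{-(p-1)/\sqrt p\}$. ∎

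### S2. Two auxiliary lemmas

The next lemma is an empirical version of the classical interpolation inequality for Lipschitz functions (Sz.-Nagy, 1941). It needs no restriction on the censoring law.

**Lemma 3.** *Under Condition 1, with probability tending to one, for all $q\le q'$,*
$$\big(\widehat\Psi_1^{(q')}\big)^{y(q')}\le12\log n\,\big(\widehat\Psi_1^{(q)}\big)^{y(q)}.$$

*Proof.* Let $\xi$ be the observed values of $X_1$. Reveal every subject's $(T,X_1)$, and then reveal the exits in time order. The censoring times of those still at risk remain exchangeable. So, given that the next exit is a censoring, the exiting subject is uniform on the risk set. It follows that
$$M_i=\prod_{l>i,\ \delta_l=0}(1-1/l)\{1+I(\xi_l=+)/R_l^+\}$$
is a nonnegative supermartingale as $i$ decreases, since each new factor has conditional mean at most $1-1/l^2$. By the maximal inequality, $\max_iM_i\le\log n$ with probability at least $1-1/\log n$.

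Suppose $\xi_i=+$. Earlier failures change neither $S_l^+/R_l^+$ nor $u_l/l$. Therefore
$$\frac{S_i^+/R_i^+}{u_i/i}=\frac n{R_n^+}\prod_{l>i,\ \delta_l=0}\Big(1-\frac1l\Big)\prod_{l>i,\ \delta_l=0,\ \xi_l=+}\frac{R_l^+}{R_l^+-1}\le\frac{nM_i}{R_n^+}\prod_{R\ge2}\frac{R^2}{R^2-1}=\frac{2nM_i}{R_n^+}.$$
The same argument applies to the other stratum, and $R_n^\pm\ge n/3$ with probability tending to one. Thus $|h_{i-1}-h_i|\le\Lambda J_i$ for all $i$, with $\Lambda=6\log n$.

Let $A=\max_i|h_i|$, which we may assume positive. Since $h_n=0$, there is a final passage of $|h|$ from below $A/2$ before it first reaches $A$. Its steps have $|h_{i-1}|\ge A/2$ and total mass at least $A/(2\Lambda)$. Hence
$$\widehat\Psi_1^{(q)}\ge\{A/(2\Lambda)\}^{1+1/q}.$$
For $q<q'$, substitute this bound on $A$ into $\widehat\Psi_1^{(q')}\le A^{1-q/q'}(\widehat\Psi_1^{(q)})^{q/q'}$. The result is $\widehat\Psi_1^{(q')}\le2\Lambda(\widehat\Psi_1^{(q)})^{y(q)/y(q')}$, which proves the lemma. ∎

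**Lemma 4.** *Consider a model in $\mathcal P_\pi$ with $\pi>0$, and put $\pi_i=P(\delta=1\mid Y=Y_i)$. With probability tending to one, for all $\log^2n\le k\le k'\le n$,*
$$d_k\ge\frac{\pi k}8,\qquad\Big|\log\frac{u_{k'}}{u_k}-\sum_{k<i\le k'}\frac{\pi_i}i\Big|\le1,\qquad u_k\le Ku_{k'}\Big(\frac k{k'}\Big)^\pi.$$
*On this event, uniformly in $q$ and $\ell\ge\log^2n$,*
$$\rho_\ell(q)^y\asymp\max_{\ell\le k\le n}u_k(\ell/k)^{y/2}.\tag{S.2}$$

*Proof.* Given the $Y_i$, the $\delta_i$ are independent with means $\pi_i\ge\pi$. The first bound follows from Chernoff's inequality and a union bound. The second follows from Kolmogorov's maximal inequality and a Taylor expansion of the logarithm, since $\sum_{i>\log^2n}i^{-2}\to0$. It implies the third.

The first bound gives $d_k\asymp k$ and $\mu_k\asymp u_k$ for $k\ge\ell$. All other terms in (3.1) are at most $u_\ell^{1+1/q}$. This proves (S.2). ∎

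### S3. Proofs of Theorems 2(a) and 3(a)

Put $t=1-\alpha$ and $D=\alpha-\alpha'$. Let $\ell$ be the value of $\ell_-$ at $\alpha$, and let $\ell'$ be the value of $\ell_+$ at $\alpha'$. Define
$$v(y)=-y\log_n\widehat\Psi_1^{(q)},\qquad N(y)=-y\log_n\rho_\ell(q),\qquad N^*(y)=-y\log_n\rho_{\ell'}(q).$$
All statements below hold with probability tending to one, and the $o(1)$ terms are uniform in $y$.

By Theorem 1, separation at $\alpha$ provides a constant $\eta>0$ and a possibly random $y_0$ with
$$N(y_0)-v(y_0)\ge\eta.$$
On this event the three functions are finite. By Theorem 1 again, it suffices to find a grid point at which $N^*-v\ge\eta-o(1)$.

*The signal.* By Hölder's inequality, $\log\widehat\Psi_1^{(q)}$ is convex in $1/q=1/y-1$. Hence $v$ is concave. The pooled mass is at most one, so $v(y)/y$ is nonincreasing. Lemma 3 gives
$$v(y)\le v(y_0)+o(1)\qquad(y\le y_0).\tag{S.3}$$

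*The noise.* Write $N=\min(N_1,N_2)$, where
$$N_1(y)=-\log_n\max\Big\{u_\ell^yx_\ell^{1-y},\ \max_{d_k\le\ell}\mu_k\Big\},\qquad N_2(y)=\min_{d_k>\ell}\Big\{-\log_n\mu_k+\frac y2\log_n\frac{d_k}\ell\Big\}.$$
One of these may be identically $+\infty$. Since $x_\ell\le u_\ell$, the function $N_1$ is nonincreasing. The function $N_2$ is concave, with slopes in $[0,\tau]$, where $\tau=\frac12\log_n(n/\ell)=t/2+o(1)$. Comparing (3.1) at $\ell$ and $\ell'$ term by term gives
$$N^*(y)\ge\min\{N_1(y),\,N_2(y)+yD/2\}-o(1).\tag{S.4}$$
Consequently,
$$N^*(y)\ge N(y_0)+\tfrac12\min\{0,\ yD-(y_0-y)t\}-o(1)\qquad(y\le y_0).\tag{S.5}$$

**Proof of Theorem 2(a).** Suppose for the moment that $\pi>0$. Lemma 4 gives $N(y)\le yt/2+o(1)$, with equality up to $o(1)$ when $y\le2\pi$. Since $v(y)/y$ is nonincreasing, any $y_0<2\pi$ can be replaced by $2\pi$ at a cost of $o(1)$ in $\eta$. So we may assume $y_0\in I_\pi$, which is automatic when $\pi=0$.

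For $\pi>0$, we also have
$$N^*(y)\ge N(y_0)+\pi D-o(1)\qquad(y\ge y_0).\tag{S.6}$$
To see this, use (S.2) and $y\ge y_0\ge2\pi$. The term $u_k(\ell'/k)^{y/2}$ is at most $u_k(\ell/k)^{y_0/2}(\ell'/\ell)^\pi$ when $k\ge\ell$. When $\ell'\le k<\ell$, it is at most $Ku_\ell(k/\ell)^\pi(\ell'/k)^\pi=Ku_\ell(\ell'/\ell)^\pi$.

Now let $\pi\ge0$. If $y_0\in y(Q)$, then (S.5) finishes the proof. Otherwise, let $y_\pm$ be its neighbors. The hypothesis gives $D\kappa(y_0)>t$. There are three cases.

1. Suppose $y_-$ exists and $y_-D\ge(y_0-y_-)t$. Then (S.3) and (S.5) show that $y_-$ works. This case always applies if $\pi=0$ or $y_+$ does not exist.

2. Suppose $y_-$ does not exist. Then $2\pi D>(y_+-y_0)t$. Since $v(y_0)/y_0\le t/2+o(1)$,
$$v(y_+)\le\frac{y_+}{y_0}v(y_0)\le v(y_0)+\frac{(y_+-y_0)t}2+o(1).$$
By (S.6), $y_+$ works.

3. In the remaining case, $\pi>0$, both neighbors exist, and the minimum in (S.5) at $y_-$ equals its second entry. Average $N^*-v$ over $y_-$ and $y_+$, using the weights whose mean is $y_0$. By (S.5), (S.6) and the concavity of $v$, the average is at least
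$$\eta+\frac{(y_+-y_0)(y_0-y_-)}{2(y_+-y_-)}\{D\kappa(y_0)-t\}-o(1)\ge\eta-o(1).$$
So one of the two neighbors works. ∎

**Proof of Theorem 3(a).** By (S.4), $N^*\ge\min(N_1,N_2+D/4)-o(1)$. If $N_1<N_2+D/4$ everywhere, choose the single point $y=1/2$. It works by (S.3) and the monotonicity of $N_1$.

Otherwise, let $y^*$ be the largest $y\in[1/2,1]$ with $N_1(y)\ge N_2(y)+D/4$. Then $N^*\ge N_2+D/4-o(1)$ on $[1/2,y^*]$. We place the grid in this interval by a standard chord approximation (compare Rote, 1992).

The pairs $(y,b)$, where $y\in[1/2,y^*]$ and $b\in[0,\tau]$ is a supergradient of $N_2$ at $y$, form a monotone curve. Along it, $2y-b/\tau$ increases by at most two. Cut the curve into $L-1$ pieces of equal increase, and use the $y$-coordinates of their endpoints as the grid. This grid includes $1/2$ and $y^*$, and it does not involve the covariates.

On each piece, $2\Delta y+|\Delta b|/\tau\le2/(L-1)$. Hence $N_2$ exceeds its chord by at most
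$$\frac{\Delta y\,|\Delta b|}4\le\frac\tau{8(L-1)^2}<\frac D4$$
for large $n$.

If $y_0\le y^*$, average over its grid neighbors as in case 3 above. The average of $N^*-v$ is at least $N_2(y_0)-v(y_0)-o(1)\ge\eta-o(1)$.

If $y_0>y^*$, then $N_1(y^*)=N_2(y^*)+D/4$ by continuity. Thus $N^*(y^*)\ge N_1(y^*)-o(1)\ge N(y_0)-o(1)$, and $y^*$ works by (S.3). ∎

### S4. Proof of Proposition 1

*The noise.* The variables $H(Y_1)\le\cdots\le H(Y_n)$ are uniform order statistics. By Chernoff's inequality, with probability tending to one, $i/(2n)\le H(Y_i)\le2i/n$ for all $i\ge\log^2n$. Lemma 4 and a Riemann sum then give
$$-\log_nu_k=U(\log_n(n/k))+o(1),\qquad d_k\asymp k,\tag{S.7}$$
uniformly for $k\ge\log^2n$. By (S.2), if $\ell=n^{1-t+o(1)}\ge\log^2n$ with $0<t\le1$, then
$$\rho_\ell(q)=n^{-F_t(y)/y+o(1)}\tag{S.8}$$
uniformly in $q$. The definition of $F_t$, together with $g\ge\pi$, also gives
$$F_t(y)+\min(\pi,1/4)(1-t)\le F_1(y)\le y/2.\tag{S.9}$$

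*The signal.* The absolute difference between the two true survival curves is a tent of height $2n^{-a-b}$ on $(0,2w)$. Each failure there has pooled mass $1/n$, and $nw\to\infty$. The norm of the tent under the pooled Kaplan–Meier measure is therefore of exact order
$$n^{-a-b}w^{1/q}=n^{-\lambda(y)/y},$$
uniformly in $q$, with probability tending to one.

To control the estimation error, let $X'=X_1$ when $T>2w$, and let $X'$ be a fresh fair sign otherwise. Then $X'$ is independent of $(T,C)$.

On $[0,1/2]$, the stratum curves of $X_1$ and $X'$ are empirical survival functions. They are uniformly within $O_P(n^{-1/2})$ of their targets. After time $1/2$, the two labelings agree on the risk set. So corresponding curves keep the ratio they had at time $1/2$, which is $1+O_P(n^{-1/2})$.

Thus, uniformly in time, the estimated difference for $X_1$ equals the true difference, plus the estimated difference for $X'$, plus $O_P(n^{-1/2})$. Apply Lemma 1 to $X'$ with $m=\lceil\log^2n\rceil$, and use (S.8) and (S.9). With probability tending to one, uniformly in $q$,
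$$cn^{-\lambda(y)/y}-n^{-F_1(y)/y+o(1)}\le\widehat\Psi_1^{(q)}\le Kn^{-\lambda(y)/y}+n^{-F_1(y)/y+o(1)}.\tag{S.10}$$

Part (a) follows from Theorem 1 and (S.8)–(S.10).

For (b), the continuous function $\min(\lambda,F_1)-F_t$ is positive on the compact set $y(Q)$. By uniform continuity, there are $\epsilon>0$, $\bar t\in(t,1)$ and finitely many distinct $z_1,\ldots,z_r\in[0,t]$ such that
$$\min_s\{U(z_s)+y(\bar t-z_s)/2\}\le\min\{\lambda(y),F_1(y)\}-\epsilon\qquad(y\in y(Q)).$$
Apply Lemma 2(a) with $\ell=\lceil n^{1-\bar t}\rceil$ to the blocks indexed by $\lfloor n^{1-z_s}\rfloor$. They satisfy its hypotheses for large $n$.

By (S.7) and (S.10), each noise covariate beats $X_1$ in every norm of $Q$ with conditional probability at least $e^{-10r\ell}=p^{-o(1)}$. These events are independent given the outcomes and the values of $X_1$. Chernoff's inequality completes the proof. ∎

### S5. Proofs of Theorems 2(b) and 3(b), and of Corollary 1

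Again put $t=1-\alpha$ and $D=\alpha-\alpha'$, so that $t+D<1$.

**Proof of Theorem 2(b).** The hypothesis provides $y_0\in I_\pi\setminus y(Q)$ with $D\kappa(y_0)<t$. If $\pi=0$, replace it by a small value in $(0,1/4]$ that preserves this inequality.

Write $\kappa_-$ and $\kappa_+$ for the two terms of $\kappa(y_0)$. Choose $\theta\in(0,1)$ with $(1-\theta)t>D\kappa_-$ and $\theta t>D\kappa_+$. Take $g=y_0/2$ on $[0,t]$ and $g=\pi$ afterwards. Then
$$F_t(y_0)=\frac{y_0t}2,\qquad F_{t+D}(y)\le\min\Big\{\frac{y(t+D)}2,\ \frac{y_0t}2+\pi D\Big\}.$$
Let $\lambda_0(y)=\{y_0+\theta(y-y_0)\}t/2$.

- The ratio $\lambda_0(y)/y$ is decreasing. If $y_-$ exists, the ratio exceeds $(t+D)/2$ there, because $(1-\theta)t>D\kappa_-$.
- The line $\lambda_0$ is increasing. If $y_+$ exists, the line exceeds $y_0t/2+\pi D$ there, because $\theta t>D\kappa_+$.

So $\lambda_0>F_{t+D}$ on $y(Q)$, while $\lambda_0(y_0)=F_t(y_0)$. Subtract a sufficiently small positive constant from $\lambda_0$. Then apply Proposition 1(a) at $t$ and Proposition 1(b) at $t+D$. ∎

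**Proof of Theorem 3(b).** Write $I_\pi=[1-\Delta,1]$, and take
$$g(z)=\{1-\Delta+\Delta\min(z/t,1)\}/2\ \ge\ \max(\pi,1/4).$$
Direct minimization gives
$$F_t(y)=\frac{yt}2-\frac t{4\Delta}\max(y-1+\Delta,0)^2,\qquad F_{t+D}\le F_t+D/2.$$

Divide $I_\pi$ into $2L$ open intervals of equal length, ignoring endpoints. The chosen grid misses at least $L$ of them. Hence one fixed interval is missed with probability at least $1/2$ for infinitely many $n$. This probability does not depend on $\lambda$, since the law of the outcomes does not.

Let $y_0$ be the midpoint of that interval, and let $\lambda_0$ be the tangent to $F_t$ at $y_0$. Its intercept lies in $(0,1)$, and its slope is positive. By concavity, outside the interval,
$$\lambda_0-F_t\ge\frac t{4\Delta}\Big(\frac\Delta{4L}\Big)^2=\frac{t\Delta}{64L^2}>\frac D2.$$
Subtract a sufficiently small positive constant from $\lambda_0$. By Proposition 1, the exponent corresponding to $y_0$ separates at $\alpha$, while the set of all exponents outside the interval is swamped at $\alpha'$. ∎

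**Proof of Corollary 1.** When $\pi=0$, we have $1+1/\kappa(y)=y/y_-$, and the value is infinite if $y_-$ does not exist. Letting $y$ approach the upper end of each gap gives the formula in (a). Its $L$ ratios have product two. Their maximum is therefore at least $2^{1/L}$, with equality exactly when all are equal. This gives (4.2).

For (b), $I_{1/2}=\{1\}$, so $\gamma_{1/2}(Q)=1/y(q_L)$. If $\pi<1/2$, some open subinterval of $I_\pi$ of length $|I_\pi|/(L+1)$ misses $y(Q)$. At its midpoint, $\kappa\le4(L+1)/|I_\pi|$. ∎
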